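\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Real{\mathbb R}
\def\Cx{\mathbb C}
\def\Int{\mathbb Z}
\def\RS{\mathcal R}
\def\EE{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inc}{in}
\DeclareMathOperator{\out}{out}

\title{Determination of periodic composite structures from the image of a point source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic dielectric slab can be designed to focus a point source by minimizing the distance between the transmitted field and a target. The slab is described by a function of two variables and the image by a function of one, so one expects many different slabs to form the same image.

We ask whether this is so, and prove that it usually is not. The frequency is fixed, and the period is not a multiple of half the wavelength. Among all bounded periodic slabs, the image of one point source determines every slab in an open dense set. This set contains all non-stratified slabs that are piecewise constant on a rectangular grid. The images of two sources at different heights determine every non-stratified slab, while stratified slabs are a true exception. The proof continues the image analytically around the Wood anomalies, and its infinitely many branches take the place of further experiments.
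\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PERIODIC STRUCTURES AND THE IMAGE OF A POINT}
{PERIODIC STRUCTURES AND THE IMAGE OF A POINT}

\section{Introduction}

Pendry's proposal that a flat slab could form a perfect image \cite{Pendry} was followed by flat lenses made of ordinary dielectrics, such as the photonic crystals of Luo \textit{et al.} \cite{Luo}. Dobson and Simeonova turned the search for such lenses into an optimization problem \cite{DS}. They place one point source above a periodic slab, let the dielectric coefficient vary freely between fixed bounds, and minimize the distance between the field on the exit face and a converging wave. They prove that minimizers exist for absorbing media and compute designs on a rectangular grid. In closing, they propose to seek translation invariance of the focus rather than of the medium.

This formulation sees a slab only through the image of one point at one frequency. It is natural to ask how much freedom is left in the slab once that image is fixed. A count of variables suggests that a great deal is left, and the known uniqueness theorems use either much more data or a much smaller class of structures.

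Eskin \textit{et al.} determined a periodic coefficient from the propagating modes at all frequencies, using continuation in the frequency \cite{ERY}. At a fixed frequency, Kirsch \cite{Kirsch} and recently Chen and Hu \cite{ChenHu} recovered coefficients that are independent of depth from infinitely many incident fields. Xu \textit{et al.} recovered a grating profile from infinitely many plane waves \cite{XHZZ}. Finitely many waves suffice within the classes of polygonal and polyhedral reflecting gratings \cite{EY,BZZ}. Closest to our question, Xiang and Hu showed that one wave distinguishes between two penetrable binary gratings \cite{XH}. In these last three results both competing structures have the special form.

For a general bounded coefficient in a plane domain, the full Cauchy data give uniqueness, by the work of Bukhgeim \cite{Bukhgeim} and Bl{\aa}sten \textit{et al.} \cite{BIY}; see also \cite{Feiz}. Transmission data are weaker. Daud\'e \textit{et al.} showed that stratified potentials on a cylinder are not determined by all sources on one end and all receivers on the other \cite{DKN}. A single measurement is known to determine a potential in the fractional Schr\"odinger equation \cite{GRSU}, but that result depends on nonlocality.

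We show that periodicity has a similar effect for the Helmholtz equation. Suppose that the period is not a multiple of half the wavelength. The images of two point sources at different heights then determine every slab that is not stratified (Theorem~\ref{two}). The image of one source, at any height, determines every slab in an open dense set, which includes each non-stratified design on a rectangular grid (Theorem~\ref{one}). In both theorems the competing slab is an arbitrary bounded, complex-valued one. Only the transmitted field is used, and only in an arbitrarily narrow range of directions. It follows that an exactly translation invariant image forces a translation invariant medium.

The count of variables fails because the Fourier transform of the image can branch at every Wood anomaly. A circuit around one anomaly exchanges the incoming and outgoing waves in one diffraction order, and so yields the outcome of a different experiment. The main task is to show that these experiments are sufficient. Several of the tools are borrowed. Riemann surfaces carrying infinitely many square roots, and the relations between their sheets, are familiar in the energy variable from scattering on cylinders \cite{Chr}. Large imaginary quasimomentum was used by Thomas \cite{Thomas}. Our exponentially growing solutions are periodic versions of those of Faddeev and of Sylvester and Uhlmann \cite{SU}.

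As in \cite{DS}, we treat two-dimensional structures in $E$-parallel polarization. Section 2 sets up the model and continues its solutions to complex quasimomentum. Section 3 formulates the uniqueness problem and solves it for two sources. Section 4 treats a single source, and Section 5 records what remains open.

\section{Model problem}

Fix a frequency $\omega>0$ and a thickness $b>0$, and normalize the period to $2\pi$. We assume throughout that
\begin{equation}\label{freq}
2\omega\notin\Int .
\end{equation}

\subsection{Periodic structure}
Let $\Omega=(\Real/2\pi\Int)\times(-b,0)$. A {\em slab} is a complex-valued function $\rho\in L^\infty(\Omega)$, extended by $1$ for $y>0$ and $y<-b$. It is {\em stratified} if it depends only on $y$. The electric field satisfies
\begin{equation}\label{helm}
\triangle v+\omega^2v+Vv=0,\qquad V=\omega^2(\rho-1)=\sum_{j\in\Int}V_j(y)e^{ijx}.
\end{equation}
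Objects attached to a second slab $\tilde\rho$ carry a tilde. We use the unique continuation principle: an $H^2_{\rm loc}$ solution of (\ref{helm}) in a connected open set is zero if it vanishes on a nonempty open subset \cite[\S17.2]{Hor}.

A function has {\em quasimomentum} $\xi\in\Cx$ if it has the form $v=\sum_n v_n(y)e^{i(\xi+n)x}$. We identify $v$ with the sequence $(v_n)$, and write $L^2$ and $W$ for the spaces with norms
\[
\|v\|_2^2=\sum_n\|v_n\|^2_{L^2(-b,0)},\qquad \|v\|_W=\sum_n\|v_n\|_{C[-b,0]}.
\]
Then $\|vw\|_W\le\|v\|_W\|w\|_W$ and $\|Vv\|_2\le\|V\|_2\|v\|_W$. Integrals in $y$ are over $(-b,0)$. Equation (\ref{helm}) becomes
\[
-v_n''+\kappa_n^2v_n=(Vv)_n,\qquad \kappa_n^2=(\xi+n)^2-\omega^2 .
\]

A source at $(0,h)$, with $h>0$, radiates the field
\[
H_0^{(1)}\Big(\omega\sqrt{x^2+(y-h)^2}\Big)=\frac1\pi\int_\Real\frac{e^{i\xi x+i\beta(\xi)|y-h|}}{\beta(\xi)}\,d\xi,
\]
where $\beta(\xi)=\sqrt{\omega^2-\xi^2}$ is positive or positive imaginary. For each $\alpha\in[-\frac12,\frac12)$, the terms with $\xi\in\alpha+\Int$ form an incident wave of quasimomentum $\alpha$. The forward map $F(\rho,\alpha)$ of \cite{DS} is the trace on $y=-b$ of the periodic part of the resulting total field, the scattered field being outgoing. We denote its $n$th Fourier coefficient by $\hat F_h(\rho,\alpha+n)$, and call the function $\hat F_h(\rho,\cdot)$ on $\Real$ the {\em image}.

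The admissible class $\mathcal A$ of \cite{DS} confines $\re\rho$ and $\im\rho$ to fixed compact intervals of positive numbers. For $\rho\in\mathcal A$, the image is the Fourier transform of the field on the exit face. For a general slab, Lemma~\ref{mero} shows that it is defined outside a countable set.

\subsection{Existence and continuation of solutions}
The Wood anomalies are the points of $Z=\{\pm\omega\}+\Int$. Let $\RS$ be the set of all $p=(\xi,(\kappa_n)_{n\in\Int})$ such that
\[
\xi\in\Cx\setminus Z,\qquad \kappa_n^2=(\xi+n)^2-\omega^2,\qquad \re\kappa_n>0\ \mbox{ for all but finitely many } n.
\]
While $\xi$ stays in a compact set, the roots with large $|n|$ stay away from the imaginary axis. Thus $\RS$ is a covering surface of $\Cx\setminus Z$ with countably many sheets.

For a finite set $N\subset\Int$, let $\sigma_N$ change the signs of the $\kappa_n$ with $n\in N$, and write $\sigma_n=\sigma_{\{n\}}$. By (\ref{freq}), the point $\omega-n$ is a simple zero of $\kappa_n^2$ and is not a zero of any other $\kappa_m^2$. A loop around it therefore leads from $p$ to $\sigma_np$. Hence {\em $\RS$ is connected}. Two other automorphisms of $\RS$ are
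\[
\theta p=(\xi+1,(\kappa_{n+1})_n),\qquad p^*=(-\xi,(\kappa_{-n})_n).
\]
The first only relabels the modes, so composition with $\theta$ adds one to the mode indices of the amplitudes and matrices defined below.

We call $p$ {\em physical} if $\xi$ is real and $\kappa_n=-i\beta(\xi+n)$ for all $n$, and {\em principal} if $\re\kappa_n\ge0$ for all $n$. A {\em ray} is a lift to $\RS$ of the path $\xi=i\tau$, $\tau\to+\infty$. On a ray,
\begin{equation}\label{ray}
\kappa_n=\epsilon_n(i\tau+n)\sqrt{1-\omega^2(i\tau+n)^{-2}},
\end{equation}
where the signs $\epsilon_n$ are fixed and equal to $\sgn n$ for large $|n|$. In particular $|\kappa_n|\ge\tau$ and $\re\kappa_n\ge|n|-C$.

Define
\[
(G_pf)_n(y)=\int\frac{e^{-\kappa_n|y-y'|}}{2\kappa_n}f_n(y')\,dy' .
\]

\begin{lemma}\label{mero}
For every slab, $(I-G_pV)^{-1}$ is a meromorphic function on $\RS$ with values in the bounded operators on $L^2$. On every ray $\|G_p\|=O(1/\tau)$.
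\end{lemma}
\begin{proof}
The $n$th kernel is holomorphic in $p$ and is $O(1/|n|)$, locally uniformly. So $G_p$ is a holomorphic family of compact operators on $L^2$, and it maps $L^2$ into $W$. On a ray the kernels are $O(1/\tau)$ uniformly in $n$, so $I-G_pV$ is invertible for large $\tau$. Since $\RS$ is connected, the analytic Fredholm theorem applies.
\end{proof}

A statement holds for {\em generic} $p$ if it holds at all points lying over the complement of a countable set of values of $\xi$. Any countable family of nontrivial meromorphic functions on $\RS$ is finite and nonzero at generic points.

Consider a field of quasimomentum $\xi$. Above the slab and any source, and below the slab, we write respectively
\[
v_n=a_ne^{\kappa_ny}+r_ne^{-\kappa_ny},\qquad v_n=t_ne^{\kappa_ny}+c_ne^{-\kappa_ny}.
\]
Its incoming and outgoing amplitudes at $p$ are $\inc_nv=(a_n,c_n)$ and $\out_nv=(t_n,r_n)$. Replacing $p$ by $\sigma_np$ has the effect
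\begin{equation}\label{swap}
a_n\leftrightarrow r_n,\qquad c_n\leftrightarrow t_n,
\end{equation}
and leaves the other amplitudes unchanged.

Let $\EE=\EE(\xi)$ be the space of solutions of (\ref{helm}) in $H^2_{\rm loc}(\Real^2)$ with quasimomentum $\xi$ and only finitely many nonzero incoming amplitudes. It does not depend on the sheet. Solving the equation for each mode shows that $v\in\EE$ satisfies
\begin{align}
v&=v^{\rm in}+G_p(Vv),\qquad v^{\rm in}_n=a_ne^{\kappa_ny}+c_ne^{-\kappa_ny},\label{LS}\\
\out_nv&=\inc_nv+\frac1{2\kappa_n}\int\big(e^{-\kappa_ny},e^{\kappa_ny}\big)(Vv)_n\,dy.\label{amp}
\end{align}
Conversely, an $L^2$ solution of (\ref{LS}) extends by the same formula to an element of $\EE$. For generic $p$ the incoming amplitudes are therefore free coordinates on $\EE$, and
\[
\EE=\bigoplus_nE_n(p),\qquad E_n(p)=\{v\in\EE:\inc_mv=0\mbox{ for }m\ne n\},\qquad\dim E_n(p)=2.
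\]
The {\em scattering matrix} $S=(T,B,R,U)$ is defined by
\[
t_n=\sum_m(T_{nm}a_m+B_{nm}c_m),\qquad r_n=\sum_m(R_{nm}a_m+U_{nm}c_m).
\]
Its entries are meromorphic on $\RS$. The entries $T_{nn}$ and $U_{nn}$ tend to $1$ on rays, so they are generically nonzero.

For $v\in\EE(\xi)$ and $w\in\EE(-\xi)$, the integral of $w\,\partial_yv-v\,\partial_yw$ over a period is independent of $y$. Let stars denote the amplitudes of $w$ at $p^*$ in the mode $-n$. Comparing the two sides of the slab gives
$\sum\kappa_n(a_nr_n^*+c_nt_n^*)=\sum\kappa_n(r_na_n^*+t_nc_n^*)$, that is,
\begin{equation}\label{recip}
\kappa_n\,(T,B,R,U)_{nm}(p)=\kappa_m\,(U,B,R,T)_{-m,-n}(p^*).
\end{equation}

Finally, the field $u=u(p)$ of the point source is defined by
\[
u=\Gamma+G_p(Vu),\qquad \Gamma_n=\frac{e^{-\kappa_n|y-h|}}{2\kappa_n}.
\]
Its incoming amplitudes vanish, and its outgoing amplitudes are
\begin{equation}\label{Xn}
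X_n=\out_nu=\frac1{2\kappa_n}\Big[\big(e^{-\kappa_nh},e^{\kappa_nh}\big)+\int\big(e^{-\kappa_ny},e^{\kappa_ny}\big)(Vu)_n\,dy\Big].
\end{equation}
At a physical point, $\frac{2}{\pi i}\Gamma$ is the incident wave of Section 2.1. Thus
\begin{equation}\label{image}
\hat F_h(\rho,\xi)=\frac2{\pi i}\,e^{-\kappa_0b}\,t_0(u(p)).
\end{equation}

\subsection{Exponentially growing solutions}
We need solutions that can be estimated when $\re\xi$ is large, as well as on rays.

\begin{lemma}\label{cgo}
There are constants $K_0$ and $C$, depending only on $\omega$, $b$ and $\|V\|_2$, with the following property. Let $p$ be principal, let $|\xi+n|\ge K_0$, and put $N=\{m:\re\kappa_m\le\re\kappa_n\}$. Then there are unique $\psi_n^+,\psi_n^-\in\EE$ whose amplitudes satisfy
\[
\begin{array}{llll}
\psi_n^+:\quad & c_m=0\ \ (m\in\Int),\quad & a_m=0\ \ (m\notin N),\quad & t_m=\delta_{mn}\ \ (m\in N),\\[2pt]
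\psi_n^-: & a_m=0\ \ (m\in\Int), & c_m=0\ \ (m\notin N), & r_m=\delta_{mn}\ \ (m\in N).
\end{array}
\]
In the slab $\psi_n^\pm=e^{i(\xi+n)x\pm\kappa_ny}(1+\varepsilon^\pm)$, where $\|\varepsilon^\pm\|_W\le C(1+|\im\xi|)^{-3/4}$. Moreover,
\begin{equation}\label{cgoamp}
|a_n(\psi_n^+)-1|+|r_n(\psi_n^+)|\le\frac C{|\kappa_n|},\qquad |t_n(\psi_n^-)|\le\frac{Ce^{2b\re\kappa_n}}{|\kappa_n|}.
\end{equation}
\end{lemma}
\begin{proof}
The set $N$ is finite. The conditions on $\psi=\psi_n^+$ are equivalent to the following equation in $W$:
\[
\psi_m(y)=\delta_{mn}e^{\kappa_ny}+\int g_m(y-y')(V\psi)_m(y')\,dy'.
\]
Here $g_m(s)=e^{-\kappa_m|s|}/(2\kappa_m)$ for $m\notin N$, and $g_m(s)=-1_{s>0}\sinh(\kappa_ms)/\kappa_m$ for $m\in N$.

The product of the two numbers $\kappa_m\pm(\xi+m)$ is $-\omega^2$, so one of them has modulus at most $\omega$. Hence $|\kappa_m|$ is within $\omega$ of $|\xi+m|$, and $\re\kappa_m$ is within $\omega$ of $|\re\xi+m|$. For $m\notin N$ and $K_0$ large, this gives
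\[
|\kappa_m|\ge\max\{|\im\xi|,|\re\xi+n|\}-\omega\ge1.
\]
Write $\langle s\rangle=1+|s|$ and $e_m=\big||\re\xi+m|-|\re\xi+n|\big|$. For both kinds of kernel we obtain
\[
|e^{-\kappa_ns}g_m(s)|\le C\langle\xi+m\rangle^{-1}\exp(-e_m|s|),\qquad |s|\le b.
\]
Apply the Cauchy--Schwarz inequality in $y'$ and then in $m$. The integral operator in the equation for $e^{-\kappa_ny}\psi$ has norm at most $C\|V\|_2\,\eta$ on $W$, where
\[
\eta^2=\sum_m\langle\xi+m\rangle^{-2}\langle e_m\rangle^{-1}.
\]
Since $\langle\xi+n\rangle\le\langle\xi+m\rangle\langle e_m\rangle$, we have $\eta^2\le C\langle\xi+n\rangle^{-1/2}$. So the norm is at most $\frac12$ for large $K_0$, which gives existence, uniqueness and $\|\varepsilon^+\|_W\le C\eta$. Since $\sum\langle e_m\rangle^{-2}\le C$, we also have
\[
\eta^2\le C\Big(\sum_m\langle\xi+m\rangle^{-4}\Big)^{1/2}\le C\langle\im\xi\rangle^{-3/2}.
\]
For $\psi_n^-$, use $e^{-\kappa_ny}$ and the kernels $g_m(-s)$. The bounds (\ref{cgoamp}) follow from (\ref{amp}).
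\end{proof}

The next lemma is in substance the full-data theorem of \cite{Bukhgeim,BIY}. We prove it directly because our data take a different form. As in \cite{SunU}, the remainder is estimated in mean square over the Fourier variable.

\begin{lemma}\label{full}
If two slabs have the same scattering matrix on $\RS$, they are equal.
\end{lemma}
\begin{proof}
Let $f=V-\tilde V$ and let $\xi$ be generic. Each $v\in\EE(\xi)$ agrees outside the slab with some $\tilde v\in\tilde\EE(\xi)$, and $(\triangle+\omega^2+\tilde V)(v-\tilde v)=-fv$. Integration by parts gives $\int_\Omega fvw=0$ for all $w\in\tilde\EE(-\xi)$.

Take $j\in\Int$, $s>0$, $|\tau|\ge K_0$ and $\xi=s+i\tau-j/2$. Since $\kappa_m=\pm(\xi+m)+O(1/|\tau|)$ uniformly, Lemma~\ref{cgo} provides solutions
\[
v=e^{i\xi x+\xi y}(1+\varepsilon_1),\qquad w=e^{-i(\xi+j)x+(\xi+j)y}(1+\varepsilon_2),
\]
with $\|\varepsilon_1\|_W+\|\varepsilon_2\|_W\le C|\tau|^{-3/4}$. The constant is independent of $j$ and $s$. Their product is $e^{-ijx+2(s+i\tau)y}(1+\varepsilon)$, where $\varepsilon$ obeys a bound of the same form. Put $g_l=e^{2sy}f_l$ and $\Theta=\sup_l\|g_l\|_{L^2}$. For almost every $|\tau|\ge K_0$ we get
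\[
\Big|\int g_je^{2i\tau y}\,dy\Big|\le\sqrt b\,\Theta\,\|\varepsilon\|_W\le C\Theta|\tau|^{-3/4}.
\]
By Plancherel's theorem, for every $K\ge K_0$,
\begin{equation}\label{planch}
\pi\|g_j\|_{L^2}^2\le C\Theta^2K^{-1/2}+2K\|g_j\|_{L^1}^2 .
\end{equation}

Suppose that $f\ne0$, and let $y_*$ be the largest value of $y$ on its support. For each $\delta>0$ there is $C_\delta$ such that
\[
\|g_j\|_{L^1}\le\delta^{1/2}\Theta+Ce^{2s(y_*-\delta)},\qquad e^{2s(y_*-\delta/2)}\le C_\delta\Theta .
\]
Taking the supremum over $j$ in (\ref{planch}) gives
\[
\pi\le CK^{-1/2}+2K\big(\delta^{1/2}+CC_\delta e^{-s\delta}\big)^2 .
\]
Letting $s\to\infty$, then $\delta\to0$, then $K\to\infty$, we reach a contradiction.
\end{proof}

\section{Recovery of the structure}

\subsection{Problem formulation}
We say that $\rho$ and $\tilde\rho$ {\em form the same image at height $h$} if $\hat F_h(\rho,\xi)=\hat F_h(\tilde\rho,\xi)$ for all $\xi$ in a subset of $\Real$ of positive measure. The subset may be a short interval in $(-\omega,\omega)$, corresponding to a narrow range of directions in the far field. The problem is to decide when this forces $\rho=\tilde\rho$.

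For generic $p$ and finite $N\subset\Int$, put
\[
v^N=u(p)-u(\sigma_Np).
\]

\begin{lemma}\label{branches}
The function $v^N$ belongs to $\bigoplus_{n\in N}E_n(p)$. For $n\in N$ we have $\out_nv^N=X_n$, and $\inc_nv^N$ is the right side of (\ref{Xn}) with $u(\sigma_Np)$ in place of $u$. If $\rho$ and $\tilde\rho$ form the same image at height $h$, then $u(p)=\tilde u(p)$ and $v^N=\tilde v^N$ below the slab, for generic $p$.
\end{lemma}
\begin{proof}
The two fields $\Gamma$ differ only in the modes $n\in N$, and there by the smooth functions $\cosh(\kappa_n(y-h))/\kappa_n$. So the sources cancel and $v^N$ solves (\ref{helm}) in the plane. The assertions about its amplitudes follow from (\ref{swap}), and from (\ref{Xn}) at $p$ and at $\sigma_Np$.

If the images are the same, then by (\ref{image}) the meromorphic function $t_0(u)-t_0(\tilde u)$ has uncountably many zeros. It therefore vanishes on the connected surface $\RS$. Composing with $\theta^n$ gives $t_n(u)=t_n(\tilde u)$ for every $n$, on every sheet.
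\end{proof}

Call two slabs {\em matched} if, for generic $p$ and every $n$, the spaces $E_n(p)$ and $\tilde E_n(p)$ have the same restrictions to $\{y<-b\}$. One image supplies the common element $v^{\{n\}}$ of these two planes. We first show what follows when a second common element can be found.

\subsection{Matched slabs}

\begin{proposition}\label{matched}
If two matched slabs form the same image at some height, then they are equal or they are both stratified.
\end{proposition}
\begin{proof}
Let $p$ be generic. Each $v\in\EE$ agrees below the slab with some $\tilde v=\Phi v\in\tilde\EE$, which is unique by unique continuation. The linear map $\Phi$ depends only on $\xi$, and it sends each $E_n(p)$ into $\tilde E_n(p)$. Using this at $p$ and at $\sigma_np$, we find that the amplitudes of $\tilde v$ are
\begin{equation}\label{Phi}
\tilde t_n=t_n,\quad \tilde c_n=c_n,\quad \tilde a_n=\mu_na_n+\lambda_nc_n,\quad \tilde r_n=\mu_n'r_n+\lambda_n't_n .
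\end{equation}
The coefficients depend only on $p$, and $\mu_n'=\mu_n\circ\sigma_n$, $\lambda_n'=\lambda_n\circ\sigma_n$. They are invariant under $\sigma_m$ for $m\ne n$, because the amplitudes with index $n$ are. Taking $v\in E_m(p)$ gives
\begin{equation}\label{TB}
T_{nm}=\tilde T_{nm}\mu_m,\qquad B_{nm}-\tilde B_{nm}=\tilde T_{nm}\lambda_m .
\end{equation}
The case $n=m$ shows that the coefficients are meromorphic on $\RS$, and that $\lambda_n=\lambda_0\circ\theta^n$.

{\em Step 1: $\mu_n=1$.} Let $p$ be generic and principal. By (\ref{Phi}), $\Phi\psi_n^+$ satisfies the conditions that define $\tilde\psi_n^+$. Thus
\begin{equation}\label{Phipsi}
\Phi\psi_n^+=\tilde\psi_n^+\qquad\mbox{when }|\xi+n|\ge K_0 .
\end{equation}
By (\ref{cgoamp}), $\mu_n\to1$ as $|n|\to\infty$. The field $\Gamma^\mu=(\mu_m\Gamma_m)_m$ therefore belongs to $L^2$ and solves the free Helmholtz equation for $y<h$. Let $w=\Gamma^\mu-\Gamma+G_p(\tilde Vw)$. Expanding the incident fields in modes and using (\ref{TB}) and Lemma~\ref{branches}, we get
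\[
t_n(w)=\sum_m\tilde T_{nm}(\mu_m-1)\frac{e^{-\kappa_mh}}{2\kappa_m}=t_n(u)-t_n(\tilde u)=0 .
\]
So $w$ vanishes below the slab, and by unique continuation it vanishes for $y<h$. Hence $\Gamma^\mu=\Gamma$. By analytic continuation, $\mu_n=\mu_n'=1$ on $\RS$.

{\em Step 2: reciprocity.} We now have $\tilde T=T$, and (\ref{Phi}) gives $\tilde R_{nm}-R_{nm}=\lambda_n'T_{nm}$. Put $\lambda_n^*(p)=\lambda_{-n}(p^*)$ and $\lambda_n^{\prime*}(p)=\lambda'_{-n}(p^*)$. Applying (\ref{recip}) to these relations and to (\ref{TB}), we obtain $\tilde U=U$ and
\begin{equation}\label{four}
B_{nm}-\tilde B_{nm}=T_{nm}\lambda_m=\lambda_n^*U_{nm},\qquad
\tilde R_{nm}-R_{nm}=\lambda_n'T_{nm}=U_{nm}\lambda_m^{\prime*}.
\end{equation}
Let $\nu_n=\lambda_n^*\lambda_n'$, so that $\nu_n=\nu_0\circ\theta^n$. Then
\[
\nu_nT_{nm}=\lambda_n^*U_{nm}\lambda_m^{\prime*}=T_{nm}\lambda_m\lambda_m^{\prime*}.
\]
The case $n=m$ gives $\lambda_m\lambda_m^{\prime*}=\nu_m$. Therefore
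\begin{equation}\label{commute}
(\nu_n-\nu_m)T_{nm}=0 .
\end{equation}

{\em Step 3: $T$ is not diagonal.} In this case $T_{j0}\not\equiv0$ for some $j\ne0$, and $\nu_0=\nu_j$ by (\ref{commute}). The left side is invariant under $\sigma_m$ for $m\ne0$, and the right side is invariant under $\sigma_0$. So $\nu_0$ is a meromorphic function of $\xi\in\Cx\setminus Z$ alone, with period $j$.

To bound it, let $p$ be generic and principal with $|\xi|\ge K_0$. From (\ref{Phi}) and (\ref{Phipsi}),
\[
\lambda_0'=r_0(\tilde\psi_0^+)-r_0(\psi_0^+).
\]
Since $\tilde U=U$, the element of $\tilde\EE$ with the same incoming amplitudes as $\psi_0^-$ also has the same amplitudes $r_m$. It is thus $\tilde\psi_0^-$, and (\ref{four}) gives
\[
t_0(\psi_0^-)-t_0(\tilde\psi_0^-)=\lambda_0^*\sum_mU_{0m}c_m(\psi_0^-)=\lambda_0^* .
\]
By (\ref{cgoamp}), $|\nu_0|\le Ce^{2b|\re\xi|}|\xi|^{-2}$. Use this on the strip $K_0\le\re\xi\le K_0+|j|$. By periodicity $\nu_0$ is bounded, so all its singularities, including the points of $Z$, are removable. By Liouville's theorem it is constant, and the bound shows that the constant is zero.

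As $\RS$ is connected, one of $\lambda_0^*$ and $\lambda_0'$ vanishes identically. Each is $\lambda_0$ composed with an automorphism of $\RS$, so all $\lambda_n$ and $\lambda_n'$ vanish. Then $S=\tilde S$ by (\ref{four}), and $\rho=\tilde\rho$ by Lemma~\ref{full}.

{\em Step 4: $T$ is diagonal.} Take $v\in E_m(\sigma_mp)=E_m(p)$ with incoming amplitudes $(1,0)$ at $\sigma_mp$. For $n\ne m$ it has $t_n=T_{nm}(\sigma_mp)=0$. By (\ref{swap}), its amplitude $c_m$ at $p$ equals $T_{mm}(\sigma_mp)\ne0$. Since $t_n=B_{nm}c_m$, the matrix $B$ is diagonal. By (\ref{recip}) $U$ is diagonal, and the same argument with amplitudes $(0,1)$ shows that $R$ is diagonal.

Replacing $\rho$ by $\rho(x+s,y)$ multiplies the $(n,m)$ entries of $S$ by $e^{i(n-m)s}$, and so leaves $S$ unchanged. By Lemma~\ref{full}, $\rho$ equals all its translates and is stratified. Since $\tilde T=T$, so is $\tilde\rho$.
\end{proof}

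\subsection{Two sources}

\begin{theorem}\label{two}
If two slabs form the same images at two different heights, then they are equal or they are both stratified.
\end{theorem}
\begin{proof}
The sources at heights $h$ and $h'$ give two functions $v^{\{n\}}\in E_n(p)$. Their outgoing amplitudes in mode $n$ are the corresponding vectors (\ref{Xn}), say $X_n$ and $X_n'$. On a ray both source fields are $O(1/\tau)$ in $L^2$, so
\[
2\kappa_n^2\det(X_n,X_n')=\sinh(\kappa_n(h'-h))+O(1/\tau).
\]
This does not tend to zero. Hence the two functions form a basis of $E_n(p)$ for generic $p$, and the same holds for $\tilde\rho$. By Lemma~\ref{branches} the slabs are matched, and Proposition~\ref{matched} applies.
\end{proof}

The exception cannot be removed. For a stratified slab the modes decouple, and constancy of the Wronskian gives $T_{nn}=U_{nn}$. Turning the slab over exchanges these coefficients. So $\rho(y)$ and $\rho(-b-y)$ form the same image at every height.

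\begin{corollary}\label{invariance}
Suppose that, at two different heights, moving the source laterally by $s$ only moves the transmitted field by $s$. Then $\rho(x+s,y)=\rho(x,y)$. If $s/2\pi$ is irrational, $\rho$ is stratified.
\end{corollary}
\begin{proof}
The hypothesis says that $\rho$ and $\rho(x+s,y)$ form the same images. Both alternatives of Theorem~\ref{two} make these slabs equal. Then $(e^{ijs}-1)V_j=0$ for all $j$, which gives the last assertion.
\end{proof}

\section{Results for a single source}

With one source, the second element of $E_n(p)$ has to come from circuits around two Wood anomalies.

\subsection{Cycles of diffraction orders}
Let $P_n$ be the projection of $\EE=\bigoplus E_m(p)$ onto $E_n(p)$. For $n\ne m$ define the meromorphic function
\[
d_{nm}=\det\big(X_n,\ \out_nP_mv^{\{n,m\}}\big).
\]
A {\em cycle} is a list $\mathbf n=(n_1,\dots,n_\ell)$ of $\ell\ge3$ distinct integers, with the convention $n_{\ell+1}=n_1$. Put
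\[
D_{\mathbf n}=\prod_{i=1}^\ell d_{n_in_{i+1}}-(-1)^\ell\prod_{i=1}^\ell d_{n_{i+1}n_i}.
\]
This function involves only $\rho$ and $h$, and not the competing slab.

\begin{lemma}\label{cycle}
If $D_{\mathbf n}\not\equiv0$ for some cycle, then no other slab forms the same image as $\rho$ at height $h$.
\end{lemma}
\begin{proof}
Consider the functionals $\phi_n(v)=-\det(X_n,\out_nP_nv)$ on $\EE$. By Lemma~\ref{branches}, $\phi_n(v^N)=0$ if $n\notin N$ or $N=\{n\}$. Since $\out_n(P_n+P_m)v^{\{n,m\}}=X_n$, we also have $\phi_n(v^{\{n,m\}})=d_{nm}$. Thus $D_{\mathbf n}$ is the determinant of the $\ell\times\ell$ matrix with entries $\phi_{n_k}(v^{\{n_i,n_{i+1}\}})$.

At generic $p$ this determinant is nonzero. Then each $X_{n_i}$ is nonzero, and so is each $v^{\{n_i\}}$. The $2\ell$ functions $v^{\{n_i\}}$ and $v^{\{n_i,n_{i+1}\}}$ are consequently independent, and form a basis of $\bigoplus_iE_{n_i}(p)$. By unique continuation, their restrictions below the slab are independent too.

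Let $\tilde\rho$ form the same image. By Lemma~\ref{branches}, these $2\ell$ restrictions also come from elements of $\bigoplus_i\tilde E_{n_i}(p)$, a space of dimension $2\ell$. So the two sums have the same restrictions. Composition with powers of $\theta$ gives the same conclusion for every translate of the cycle.

Given $n$, choose the translate whose largest entry is $n$ and the translate whose smallest entry is $n$. They have only $n$ in common. Restriction is injective on $\EE$ and on $\tilde\EE$, so intersecting shows that $E_n(p)$ and $\tilde E_n(p)$ have the same restrictions. Thus the slabs are matched. Finally, $\rho$ is not stratified, since otherwise every $d_{nm}$ would vanish. Proposition~\ref{matched} gives $\tilde\rho=\rho$.
\end{proof}

To check the hypothesis we expand $d_{nm}$ on a ray. Define
\[
L_j(s)=\int V_j(y)\sinh(s(h-y))\,dy,\qquad M_j=L_j(|j|),
\]
and normalize by setting $\hat d_{nm}=-4\sgn(n-m)\,\kappa_n^2\kappa_m\,d_{nm}$. Then $D_{\mathbf n}\equiv0$ if and only if
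\begin{equation}\label{balance}
\prod_i\hat d_{n_{i+1}n_i}\equiv\prod_i\hat d_{n_in_{i+1}}.
\end{equation}

\begin{lemma}\label{expand}
Consider the ray with $\epsilon_n=1$ for $n\ge0$ and $\epsilon_n=-1$ for $n<0$. For distinct $n,m\ge0$ there is a constant $C_{nm}$ such that, as $\tau\to\infty$,
\[
\hat d_{nm}=M_{n-m}+\sgn(n-m)\,L_{n-m}(2i\tau+n+m)+\frac{C_{nm}}\tau+o\Big(\frac1\tau\Big).
\]
In particular $\hat d_{nm}\to M_{n-m}$.
\end{lemma}
\begin{proof}
Call a family $f_\tau\in L^2$ {\em modulated} if
\[
f_\tau=e^{i\tau(y-h)}f^++e^{-i\tau(y-h)}f^-+o(1)\quad\mbox{in }L^2,
\]
where $f^\pm$ do not depend on $\tau$. The following facts hold on every ray.

(i) If $f_\tau$ is modulated, then $\int e^{\pm\kappa_n(y-h)}(f_\tau)_n\,dy$ has a limit. This follows from (\ref{ray}) and the Riemann--Lebesgue lemma.

(ii) The operators $V$ and $\tau G_p$ preserve modulated families. For $V$ this is clear. Since $\tau G_p$ is uniformly bounded, it suffices to consider $e^{\pm i\tau(y-h)}f$, where $f$ has one nonzero coefficient and that coefficient is smooth. Split the integral defining $G_p$ at $y'=y$. In one part the oscillations in $y'$ cancel, which leaves $e^{\pm i\tau(y-h)}$ times a uniformly convergent function. The other part contains $e^{\pm2i\tau y'}$ and tends to zero by an integration by parts.

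(iii) The family $\tau u$ is modulated. Indeed $\tau u=\tau\Gamma+O(1/\tau)$, and each coefficient of $\tau\Gamma$ is modulated and bounded by $Ce^{-|n|h}$ in the slab.

Let $[1]$ stand for any scalar of the form $1+{\rm const}/\tau+o(1/\tau)$, and put $w=P_mv^{\{n,m\}}$. Apply (i)--(iii) on the given ray and on its image under $\sigma_{\{n,m\}}$. From (\ref{Xn}) and Lemma~\ref{branches},
\[
2\kappa_nX_n=\big([1]e^{-\kappa_nh},[1]e^{\kappa_nh}\big),\qquad
2\kappa_m\inc_mw=\big([1]e^{-\kappa_mh},[1]e^{\kappa_mh}\big).
\]
By (\ref{LS}) and (ii), $\kappa_mw$ is $\cosh(\kappa_m(y-h))$ in the mode $m$, plus $1/\tau$ times a modulated family. Now (\ref{amp}) and (i) give
\begin{align*}
4\kappa_n^2\kappa_md_{nm}&=\int\big([1]e^{\kappa_n(y-h)}-[1]e^{-\kappa_n(y-h)}\big)(V\kappa_mw)_n\,dy\\
&=-L_{n-m}(\kappa_n-\kappa_m)-L_{n-m}(\kappa_n+\kappa_m)+{\rm const}/\tau+o(1/\tau).
\end{align*}
By (\ref{ray}), $\kappa_n-\kappa_m=n-m+O(\tau^{-2})$ and $\kappa_n+\kappa_m=2i\tau+n+m+O(1/\tau)$. Both $L_j$ and its derivative tend to zero at infinity in vertical strips, by the Riemann--Lebesgue lemma. The result follows.
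\end{proof}

\subsection{Piecewise constant structures}
A {\em block slab} is a slab that is constant on each cell of a finite rectangular grid in $\Omega$. The designs computed in \cite{DS} are block slabs that are even in $x$. For even slabs $M_j=M_{-j}$, so the two sides of (\ref{balance}) have the same limit. This is why the terms of order $1/\tau$ are needed.

\begin{theorem}\label{one}
For every $h>0$ there is a set $\mathcal O_h$ of slabs, open with respect to the $L^2(\Omega)$ norm, with the following properties.
\begin{enumerate}
\item[(a)] If $\rho\in\mathcal O_h$ and $\tilde\rho$ is any slab forming the same image at height $h$, then $\tilde\rho=\rho$.
\item[(b)] $\mathcal O_h$ contains every slab with $M_jM_kM_{-j-k}\ne M_{-j}M_{-k}M_{j+k}$ for some $j,k\ge1$.
\item[(c)] $\mathcal O_h$ contains every block slab that is not stratified. In particular it is dense.
\end{enumerate}
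\end{theorem}
\begin{proof}
Let $\mathcal O_h$ consist of the slabs with $D_{\mathbf n}\not\equiv0$ for some cycle. Then (a) is Lemma~\ref{cycle}, and (b) follows from Lemma~\ref{expand} with the cycle $(0,j,j+k)$.

For openness, note that $\|(Vv)_n\|_{L^1}\le\|V\|_2\|v\|_2$ and $\sum|\kappa_n|^{-2}<\infty$. So at a fixed $p$ the operator $G_pV$ and the integrals in (\ref{amp}) depend continuously on $V\in L^2$. The number $D_{\mathbf n}(p)$ is built from finitely many such integrals and inverses $(I-G_{\sigma_Np}V)^{-1}$. If it is nonzero at a generic $p$, it remains so for nearby slabs.

To prove (c), let $y_0<y<y_1$ be the lowest row of the grid on which $V$ is not constant. On this row $V=Q(x)=\sum Q_le^{ilx}$ is a step function, and below it $V_l=0$ for $l\ne0$. With $z=h-y_0$ we have
\begin{equation}\label{Ml}
M_l=\frac{Q_l}{|l|}\cosh(lz)+O\big(e^{|l|(h-y_1)}\big),\qquad h-y_1<z .
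\end{equation}
The sequence $A(l)=lQ_l$ is a finite linear combination of the sequences $e^{-ilx_\nu}$, where the $x_\nu$ are the jumps of $Q$. It is not identically zero. Any nonzero exponential sum of this kind has positive mean square over the positive integers and over the negative integers. It is therefore bounded away from zero on an infinite subset of each. There are two cases.

{\em Case 1: $A(l)A(-l)=0$ for all $l$.} Choose large $j,k>0$ from sequences along which $A(j)$ and $A(-k)$ are bounded away from zero. Then $A(-j)=A(k)=0$, so $j\ne k$. By (\ref{Ml}), $|M_j|>|M_{-j}|$ and $|M_{-k}|>|M_k|$. Take the cycle that climbs from $0$ to the least common multiple of $j$ and $k$ in steps of $j$, and returns in steps of $k$. By Lemma~\ref{expand}, the two sides of (\ref{balance}) have limits of different moduli. So $\rho\in\mathcal O_h$.

{\em Case 2: $A(l)A(-l)$ is not identically zero.} This product is again an exponential sum, and $A$ is bounded. So $A(l)$ and $A(-l)$ are both bounded away from zero on an infinite set $J$ of positive integers. For large $l\in J$, (\ref{Ml}) shows that $M_{\pm l}\ne0$ and
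\[
\gamma_l:=\frac{Q_l}{M_l}+\frac{Q_{-l}}{M_{-l}}=\frac{(2+o(1))\,l}{\cosh(lz)} .
\]
Thus $\gamma_l/\sinh(lz)$ is nonzero and tends to zero. We can fix large $j<k$ in $J$ with
\begin{equation}\label{choice}
\gamma_k\sinh(jz)\ne\gamma_j\sinh(kz).
\end{equation}

Put $\Pi(n,l)=\hat d_{n+l,n}/\hat d_{n,n+l}$. For the cycle $(0,j,j+k,k)$, the quotient of the two sides of (\ref{balance}) is
\[
\Pi=\frac{\Pi(0,j)\,\Pi(j,k)}{\Pi(k,j)\,\Pi(0,k)} .
\]
Each $V_l$ is a step function of $y$. If $[V_l](\eta)$ denotes its jump across the grid line $y=\eta$, then
\[
L_l(s)=\frac1s\sum_\eta[V_l](\eta)\cosh(s(h-\eta)),\qquad [V_l](y_0)=Q_l\quad(l\ne0).
\]
For $l\in\{j,k\}$ and $n\ge0$, Lemma~\ref{expand} therefore gives
\[
\Pi(n,l)=\frac{M_l}{M_{-l}}\Big(1+\frac{H_{nl}(\tau)}{4i\tau}+o(1/\tau)\Big).
\]
Here $H_{nl}$ is a linear combination of $1$ and the functions $e^{\pm2i\tau(h-\eta)}$. These frequencies are distinct because $h-\eta>0$, and the coefficient of $e^{2i\tau z}$ is $\gamma_le^{(2n+l)z}$. It follows that $\Pi=1+H(\tau)/(4i\tau)+o(1/\tau)$, where $H=H_{0j}+H_{jk}-H_{kj}-H_{0k}$. The coefficient of $e^{2i\tau z}$ in $H$ is
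\[
\gamma_j\big(e^{jz}-e^{(2k+j)z}\big)+\gamma_k\big(e^{(2j+k)z}-e^{kz}\big)
=2e^{(j+k)z}\big(\gamma_k\sinh(jz)-\gamma_j\sinh(kz)\big).
\]
By (\ref{choice}) it is nonzero. Hence $H(\tau)$ does not tend to zero, $\Pi\not\equiv1$, and $\rho\in\mathcal O_h$.
\end{proof}

Non-stratified block slabs are $L^2$-dense in $\mathcal A$, provided $\mathcal A$ has more than one element. They are also dense among its even elements, and among the slabs made of two given materials. In each of these classes, then, one image determines every slab in a relatively open dense set. If the target in the least-squares problem of \cite{DS} is the image formed by a slab in $\mathcal A\cap\mathcal O_h$, that slab is the only minimizer.

\section{Conclusions}
At a fixed frequency satisfying (\ref{freq}), the transmitted field of one point source determines a typical periodic slab, and the fields of two sources determine any slab that is not stratified. For a typical slab, fixing the image exactly leaves no freedom in the design. By Corollary~\ref{invariance}, the translation invariance proposed in \cite{DS} can hold for the whole transmitted field of a non-stratified slab only approximately.

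The results have two limitations. First, they concern exact data. The proof uses analytic continuation to infinitely many sheets and gives no stability estimate. It does not prevent very different slabs from forming nearly the same image.

Second, we have not proved that one source determines {\em every} non-stratified slab. The condition in Lemma~\ref{cycle} is only known to be sufficient, although Theorem~\ref{two} shows that any given competitor can succeed at no more than one height. The frequencies with $2\omega\in\Int$ are also left open. There the Wood anomalies coincide in pairs, and a circuit reverses two diffraction orders at once.

\begin{thebibliography}{99}

\bibitem{BZZ} G.~Bao, H.~Zhang, and J.~Zou, {\em Unique determination of periodic polyhedral structures by scattered electromagnetic fields}, Trans. Amer. Math. Soc., 363 (2011), pp.~4527--4551.

\bibitem{BIY} E.~Bl{\aa}sten, O.~Yu. Imanuvilov, and M.~Yamamoto, {\em Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials}, Inverse Probl. Imaging, 9 (2015), pp.~709--723.

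\bibitem{Bukhgeim} A.~L. Bukhgeim, {\em Recovering a potential from Cauchy data in the two-dimensional case}, J. Inverse Ill-Posed Probl., 16 (2008), pp.~19--33.

\bibitem{ChenHu} H.~Chen and G.~Hu, {\em Determination of a bi-periodic refractive index for the Helmholtz equation}, arXiv:2611.15588.

\bibitem{Chr} T.~Christiansen, {\em Some upper bounds on the number of resonances for manifolds with infinite cylindrical ends}, Ann. Henri Poincar\'e, 3 (2002), pp.~895--920.

\bibitem{DKN} T.~Daud\'e, N.~Kamran, and F.~Nicoleau, {\em Non-uniqueness results for the anisotropic Calder\'on problem with data measured on disjoint sets}, arXiv:1510.06559.

\bibitem{DS} D.~C. Dobson and L.~B. Simeonova, {\em Optimization of periodic composite structures for sub-wavelength focusing}, arXiv:0803.1474.

\bibitem{EY} J.~Elschner and M.~Yamamoto, {\em Uniqueness in determining polygonal periodic structures}, Z. Anal. Anwend., 26 (2007), pp.~165--177.

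\bibitem{ERY} G.~Eskin, J.~Ralston, and M.~Yamamoto, {\em Inverse scattering for gratings and wave guides}, arXiv:0704.2274.

\bibitem{Feiz} A.~Feizmohammadi, {\em The planar Calder\'on problem for $L^p$ potentials}, arXiv:2609.28047.

\bibitem{GRSU} T.~Ghosh, A.~R\"uland, M.~Salo, and G.~Uhlmann, {\em Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement}, J. Funct. Anal., 279 (2020), 108505.

\bibitem{Hor} L.~H\"ormander, {\em The Analysis of Linear Partial Differential Operators III}, Springer, Berlin, 1985.

\bibitem{Kirsch} A.~Kirsch, {\em An inverse problem for periodic structures}, in Inverse Scattering and Potential Problems in Mathematical Physics, Peter Lang, Frankfurt, 1995, pp.~75--93.

\bibitem{Luo} C.~Luo, S.~G. Johnson, J.~D. Joannopoulos, and J.~B. Pendry, {\em Subwavelength imaging in photonic crystals}, Phys. Rev. B, 68 (2003), 045115.

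\bibitem{Pendry} J.~B. Pendry, {\em Negative refraction makes a perfect lens}, Phys. Rev. Lett., 85 (2000), pp.~3966--3969.

\bibitem{SunU} Z.~Sun and G.~Uhlmann, {\em Generic uniqueness for an inverse boundary value problem}, Duke Math. J., 62 (1991), pp.~131--155.

\bibitem{SU} J.~Sylvester and G.~Uhlmann, {\em A global uniqueness theorem for an inverse boundary value problem}, Ann. of Math., 125 (1987), pp.~153--169.

\bibitem{Thomas} L.~E. Thomas, {\em Time dependent approach to scattering from impurities in a crystal}, Comm. Math. Phys., 33 (1973), pp.~335--343.

\bibitem{XH} J.~Xiang and G.~Hu, {\em Uniqueness in determining binary grating profiles and refractive indices with a single incoming wave}, arXiv:2111.11772.

\bibitem{XHZZ} X.~Xu, G.~Hu, B.~Zhang, and H.~Zhang, {\em Uniqueness in inverse diffraction grating problems with infinitely many plane waves at a fixed frequency}, arXiv:2202.13280.

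\end{thebibliography}

\end{document}
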